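# SWEEP: Black-Box Standard Errors for Learned Adjustment Scores and Other High-Dimensional Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

Investigators who learn adjustment scores from many baseline variables often quantify uncertainty by rerunning the whole analysis on resampled data. This is justified in fixed dimension. In high dimensions the bootstrap, the jackknife and subsampling can all fail, and the known repairs are tied to particular models. We show that rerunning the analysis is nevertheless enough. The response of an estimate to swapping a small fraction of its observations determines its variance by analytic continuation, and we carry out the continuation with a linear program. Holding out an arbitrarily small fraction of the data, the algorithm recovers the asymptotic variance of any procedure that is jointly asymptotically normal on intersecting subsamples. It needs no model, no asymptotic linearity and no known rate of convergence. We prove joint normality, and validity at the full sample size, for procedures whose leave-one-out influences vary continuously with the data. We then verify this property for the COMPACT scores of Strobl (2026) with arbitrarily correlated sub-Gaussian proxies. The assumptions cover proportional dimension, as well as a case in which the bootstrap understates the variance by about 40%.

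## 1. Introduction

Confounding is often spread over many noisy measurements. The COMPACT method of Strobl (2026) compresses such proxies into two supervised scores, adjusts for the scores on the same sample, and bootstraps the entire analysis. Full-procedure inference of this kind is attractive because the analyst never derives a variance. Its justification, however, holds the number of proxies fixed, whereas the case for using the scores rests on that number being large.

No general replacement is known for high dimensions. The bootstrap and the jackknife are inconsistent even for least squares when $p/n$ does not vanish (El Karoui & Purdom, 2018). Small subsamples do not help, because they change $p/n$. The underlying obstacle is that a variance compares two independent samples of size $n$, and only one is available.

We instead compare subsamples that contain nearly all the data and differ in a small fraction $x$ of their observations. As a function of $x$, half their mean squared difference is essentially a positive mixture of the curves $1-(1-x)^d$. Its value at $x=1$ is the variance. We cannot observe that value, but the curve is analytic, so any short arc determines it. We call the resulting method SWEEP (SWap Extrapolation for the Error of a Procedure). Supplementary Materials S1 compare it with earlier work.

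We make the following contributions.

(a) We show that in high dimensions the COMPACT bootstrap can be inconsistent, and that the estimate can be biased even with essentially perfect proxies (Section 2).

(b) We show that small swaps determine the variance, and turn this into an algorithm (Sections 4 and 5).

(c) We give a finite-sample guarantee for every symmetric procedure. It depends on the procedure only through its distance from joint normality (Section 6.1).

(d) We prove a dimension-free central limit theorem for procedures with continuous influence. One explicit tuning of SWEEP is then valid for all of them (Section 6.2).

(e) We obtain full-procedure inference for COMPACT in high dimensions, and valid intervals for the causal effect from the same two scores (Sections 6.3 and 6.4).

## 2. Motivating Example

Let $O_i=(Y_i,T_i,X_i)$ consist of an outcome, a treatment and proxies $X_i\in\mathbb R^p$. Let $S_i\in\mathbb R^2$ contain the fitted values from ridge regressions of $T$ and $Y$ on $X$, with a free intercept and penalty $n\eta\|\beta\|^2$. After centring, these span the COMPACT score space (Strobl, 2026, Section 5.1). The method regresses $Y_i$ on $D_i=(1,T_i,S_i^\top,T_iS_i^\top)^\top$ and reports $\hat\tau=\hat\alpha_T+\hat\alpha_{TS}^\top\bar S$. Write $\hat\tau^*$ for the result of repeating both steps on a bootstrap sample.

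Let $C_1,C_2,e_1,e_2$ be independent, with a common symmetric sub-Gaussian law of variance one. For constants $a>0$ and $b$, set

$$T=aC_1+e_1,\qquad Y=\tau T+bC_1+aC_2+e_2,\qquad X=\Lambda C+\xi ,$$

where $\xi\sim N(0,I_p)$ is independent of the rest and $\Lambda^\top\Lambda=pI_2$. Take $\eta=p/n$. We take $p\ge n^4$ to keep the calculation elementary.

**Proposition 1.** *(a) If $b=0$, then $\sqrt n(\hat\tau-\tau)\rightsquigarrow N(0,V_a)$ and, unconditionally, $\sqrt n(\hat\tau^*-\hat\tau)\rightsquigarrow N(0,V_a^*)$. As $a\to\infty$,*

$$V_a\to1,\qquad V_a^*\to\frac{\operatorname{var}\{w/(1+w)^2\}}{[E\{w/(1+w)^2\}]^2}=0.599\ldots,\qquad w\sim\text{Poisson}(1).$$

*(b) For any $b$, $\hat\tau-\tau\to b/\{a(4a^2+1)\}$ in probability.*

Bootstrap consistency would force $V_a^*=V_a$. A nominal 95% interval built on a variance ratio of $0.6$ covers about 87% of the time. The cause is that ridge regression fits a duplicated unit more closely than a single one. Part (b) is a separate problem with centring, which we address in Section 6.4. Neither part contradicts the fixed-dimension theorem of Strobl (2026).

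## 3. Setup and notation

### 3.1. Procedures

For each $n$, the observations $O_1,\dots,O_n$ are independent with a common law on a standard Borel space. The law and the space may change with $n$. A *procedure* assigns to each $A\subseteq[n]=\{1,\dots,n\}$ a number $\theta(A)$, which is a symmetric function of $(O_i)_{i\in A}$. The same function is used for all sets of a given size. Random steps, such as the choice of folds, are included by attaching a uniform variable to each observation.

Fix a subsample size $m$ and put $\varepsilon=(n-m)/m$, with $0<\varepsilon\le1/2$. A *$k$-swap* is a pair $A,B\subseteq[n]$ of sets of size $m$ with $|A\setminus B|=k$. The available swap fractions $x=k/m$ are at most $\varepsilon$.

### 3.2. Joint normality

The bounded Lipschitz distance between random vectors $U$ and $V$ is the supremum of $|Eh(U)-Eh(V)|$ over 1-Lipschitz $h$ with $|h|\le1$.

Given $\mu\in\mathbb R$ and $\sigma>0$, we say that $\theta$ is *$\nu$-normal at size $m$* if the following holds. For any four sets $A_1,\dots,A_4\subseteq[n]$ of size $m$, the vector $[\{\theta(A_l)-\mu\}/\sigma]_{l\le4}$ is within bounded Lipschitz distance $\nu$ of some centred Gaussian vector with unit variances. The correlations are unrestricted, and $\theta$ need not have moments.

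## 4. Small Swaps Determine the Variance

For a nonnegative sequence $v=(v_d)_{d\ge1}$ with finite sum $\|v\|_1$, define

$$\gamma_v(x)=\sum_{d\ge1}v_d\{1-(1-x)^d\},\qquad\text{so that}\quad\gamma_v(1)=\|v\|_1 .$$

**Theorem 1.** *(a) **Representation.** If $\theta(A)$ has finite variance for $|A|=m$, there is a sequence $v\ge0$ with $\|v\|_1=\operatorname{var}\theta(A)$ such that every $k$-swap with $x=k/m>0$ satisfies*

$$\Big|\tfrac12E\{\theta(A)-\theta(B)\}^2-\gamma_v(x)\Big|\le\frac{\|v\|_1}{mx^2}.$$

*(b) **Continuation.** There is an absolute constant $c>0$ with the following property. If $v,v'\ge0$, $0<y\le1$ and $|\gamma_v-\gamma_{v'}|\le y(\|v\|_1+\|v'\|_1)$ on $[\varepsilon/2,\varepsilon]$, then*

$$\big|\,\|v\|_1-\|v'\|_1\big|\le2y^{c\varepsilon}(\|v\|_1+\|v'\|_1).$$

**Remark.** All proofs are in Supplementary Materials S3. The number $v_d$ is the variance due to interactions among exactly $d$ observations (Hoeffding, 1948). Classical resampling theory covers the case in which $v_1$ dominates. The jackknife measures the initial slope $\sum_d dv_d$ (Efron & Stein, 1981), which overstates the variance when the interactions matter. The shape of the curve supplies the missing information.

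## 5. SWEEP: An Extrapolation Approach

The algorithm takes $m$ and an integer $L$. Let $q=\Phi^{-1}(3/4)$.

1. For $j=1,\dots,L$, set $k_j=\lceil(n-m)(L+j)/(2L)\rceil$ and $x_j=k_j/m$.
2. For each $j$, draw $L$ independent uniform $k_j$-swaps $(A,B)$. Let $\hat\gamma_j$ be the median of $\{\theta(A)-\theta(B)\}^2/(2q^2)$ over these draws.
3. Solve the linear program below, with $v_d=0$ for $d>L$, and report $\hat\sigma^2=\|\hat v\|_1$:

$$\hat v\in\arg\min_{v_1,\dots,v_L\ge0}\ \sum_{j=1}^L|\hat\gamma_j-\gamma_v(x_j)| .$$

Nonnegativity is the only regularization, and no observation is ever duplicated. Our default is $\varepsilon\sim(\log n)^{-1/2}$ and $L=\lceil n^{1/2}\rceil$. This costs about $2n$ refits, twice as many as the jackknife.

## 6. Theoretical Results

We first show that joint normality alone makes SWEEP consistent at size $m$. We then give a condition that implies joint normality and allows passage from $m$ to $n$. Finally, we verify that condition for learned scores.

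### 6.1. Recovery of the variance

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If $\theta$ is $\nu$-normal at size $m$ with scale $\sigma$, and $\bar\nu=\nu+1/L+1/n$, then*

$$\Pr\big(|\hat\sigma^2/\sigma^2-1|>C\bar\nu^{c\varepsilon}\big)\le C\bar\nu^{c\varepsilon}.$$

Fix any $\varepsilon$, however small, and any $A$ of size $m$. If $\nu\to0$ and $L\to\infty$, then $\{\theta(A)-\mu\}/\hat\sigma\rightsquigarrow N(0,1)$. The dimension, the rate $\sigma$ and the orders of the interactions do not enter the bound.

### 6.2. Inference at the full sample size

For $i\in A$, define the influence value $\delta_i(A)=n\{\theta(A)-\theta(A\setminus\{i\})\}$.

**Assumption 1.** There are constants $K$ and $\omega\in(0,1]$ such that the following hold for all $A$ with $|A|\ge n/2$.

(a) **Bounded influence.** The variance of $\theta(A)$ is finite and $E\,\delta_i(A)^4\le K$.

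(b) **Continuous influence.** For $1\le k\le n/4$,

$$E\max_{J\subset A,\ |J|\le k}\ \frac1n\sum_{i\in A\setminus J}\min\{1,|\delta_i(A)-\delta_i(A\setminus J)|\}\le K(k/n)^\omega .$$

Part (b) says that deleting a small share of the data changes most influence values only slightly. The value $\delta_i$ may still depend strongly on the rest of the sample, so the procedure need not be asymptotically linear.

**Theorem 3.** *Under Assumption 1, the following hold with $c,C>0$ depending only on $K$ and $\omega$.*

*(a) For any sets $A_1,\dots,A_4$ of size at least $n/2$, the vector $[\sqrt n\{\theta(A_l)-E\theta(A_l)\}]_{l\le4}$ is within bounded Lipschitz distance $Cn^{-c}$ of the centred Gaussian vector with the same covariance.*

*(b) If $|A|\ge n/2$, then $n\operatorname{var}\theta(A)\le C$ and $n\operatorname{var}\{\theta([n])-\theta(A)\}\le C(1-|A|/n)^c$.*

Reported quantities are usually smooth functions of several such statistics. Let $\theta=g(\Psi)$, where $\Psi$ is a vector of procedures of fixed length. With $\bar\Psi_n=E\Psi([n])$, define

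$$\mu_n=g(\bar\Psi_n),\qquad\sigma_n^2=\operatorname{var}\{\nabla g(\bar\Psi_n)^\top\Psi([n])\}.$$

**Theorem 4.** *Suppose each coordinate of $\Psi$ satisfies Assumption 1, and $n\sigma_n^2\ge1/K$. Suppose the first two derivatives of $g$ are bounded by $K$ within distance $1/K$ of $\bar\Psi_n$. If $\varepsilon\to0$ and $\varepsilon\log\min(n,L)\to\infty$, as under the default tuning, then*

$$\hat\sigma/\sigma_n\to1\ \text{ in probability},\qquad\{\theta([n])-\mu_n\}/\hat\sigma\rightsquigarrow N(0,1).$$

Because the law and the procedure may change with $n$, the convergence is uniform over all problems with given constants.

### 6.3. Full-procedure inference for learned scores

Write $Z_i=(T_i,Y_i)^\top$ and $\Sigma=\operatorname{var}(X)$. Let $S_i(A)$ be the ridge scores learned on $A$, keeping the penalty $n\eta\|\beta\|^2$ for a nonrandom $\eta>0$. Consider

$$\Psi(A)=\frac1n\sum_{i\in A}\psi\{Z_i,S_i(A)\},\qquad\psi(z,s)=\psi_0(z)+\psi_1(z)^\top s+s^\top Q(z)s, \tag{1}$$

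where $Q$ is symmetric, $|\psi_0|\le K(1+\|z\|^2)$, $\|\psi_1\|\le K(1+\|z\|)$ and $\|Q\|\le K$. For bounded treatment, all entries of $D_iD_i^\top$ and $D_iY_i$ have this form. Hence $\hat\tau$ is a rational function of statistics of type (1).

**Assumption 2.** For a constant $K$, the following hold.

(a) **Moments.** $|T|\le K$ and $EY^{10}\le K$.

(b) **Sub-Gaussian proxies.** $E\exp\{u^\top(X-EX)\}\le\exp(Ku^\top\Sigma u)$ for all $u$.

(c) **Dimension.** $\operatorname{tr}\Sigma\le Kn\eta$.

For standardized proxies, part (c) reads $p\le Kn\eta$. It permits $p\asymp n$ at a fixed penalty, and any $p$ at a larger one. There may be any number of latent factors, of any strength. No model links $(T,Y)$ to $X$.

**Theorem 5.** *Under Assumption 2, every statistic of type (1) satisfies Assumption 1 with $\omega=1/4$ for large $n$. Consequently, if $n\sigma_n^2$ and the eigenvalues of $E(n^{-1}\sum_iD_iD_i^\top)$ are bounded away from zero, the default tuning gives*

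$$(\hat\tau-\mu_n)/\hat\sigma\rightsquigarrow N(0,1).$$

The example of Section 2 satisfies Assumption 2 whenever the common law of $C_1,C_2,e_1,e_2$ is bounded.

### 6.4. Causal interpretation

The interval covers the centre $\mu_n$ of the procedure. By Proposition 1(b), refitting coefficients on in-sample scores can move this centre away from the causal effect. The residual-on-residual estimator of Speckman (1988) uses the same scores without that refit:

$$\tilde\tau=\sum_i(T_i-S_{i1})(Y_i-S_{i2})\Big/\sum_i(T_i-S_{i1})^2 .$$

Let $C$ be a latent state of any dimension that suffices for adjustment. Suppose $X$ is independent of $(T,Y)$ given $C$, and

$$E(T\mid C)=m_T(C),\qquad E(Y\mid T,C)=\tau T+m_Y(C).$$

For $W=T,Y$, define the proxy error $r_W^2=\inf_{\alpha,\beta}[E\{m_W(C)-\alpha-\beta^\top X\}^2+\eta\|\beta\|^2]$.

**Corollary 1.** *Suppose Assumption 2 holds, and $\operatorname{var}(T\mid C)$ and $\operatorname{var}(Y\mid T,C)$ are at least $1/K$. If $r_Tr_Y=o(n^{-1/2})$, then SWEEP applied to $\tilde\tau$ with the default tuning gives $(\tilde\tau-\tau)/\hat\sigma\rightsquigarrow N(0,1)$.*

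For example, let $m_T$ and $m_Y$ be linear, and let $X=\Lambda C+\xi$ with $\operatorname{var}(C)=I$ and $\Lambda^\top\Lambda\succeq sI$. Suppose $\eta$ and $\|\operatorname{var}(\xi)\|_{\rm op}$ are bounded. Taking $\beta$ to be $\Lambda(\Lambda^\top\Lambda)^{-1}$ times the slope of $m_W$ gives $r_W^2=O(1/s)$. Thus $s/\sqrt n\to\infty$ suffices.

## 7. Discussion

Full-procedure inference does not require fixed dimension or asymptotic linearity. Small swaps reveal how the variance is divided among interactions of different orders, and hence its total. The algorithm treats the analysis as a black box, so Theorems 2–4 apply well beyond adjustment scores.

The results have limitations. First, the bounds are polynomial in $n$ for fixed $\varepsilon$, but only logarithmic at the full sample size. We do not claim that these rates are optimal, and we report no numerical experiments. Second, the method estimates variance and does not remove bias. Third, Theorem 5 takes the penalty to be nonrandom, as does the bootstrap theorem of Strobl (2026). Theorem 2 allows a cross-validated penalty, but joint normality would have to be checked. Finally, procedures with non-Gaussian limits are outside the theory.

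# Supplementary Materials

## S1. Related Work

General resampling guarantees rely on approximate linearity (Shao & Wu, 1989), or on small subsamples having the same limit law as the full sample (Politis & Romano, 1994). El Karoui & Purdom (2018) and Clarté et al. (2024) show how resampling fails in proportional dimension, and the former give corrections for particular designs. Duplicated observations also break the bootstrap for matching (Abadie & Imbens, 2008).

For linear regression with many covariates there are dedicated variance formulae (Cattaneo et al., 2018; Kline et al., 2020). The preprint *The Variance of Cross-Validation in the Proportional Regime: Exact Laws and Critical Learners* (arXiv:2612.41595) computes limits for regression fits on intersecting samples. Lal et al. (2026) study the attenuation bias left by many noisy proxies. These results all use the form of the estimator or model.

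The closest methods to ours use the Hoeffding decomposition. Efron & Stein (1981) correct the leading bias of the jackknife, and Houdré (1997) iterates the correction in expectation. Disjoint subsamples give unbiased variance estimates for statistics or kernels of size at most $n/2$ (Nadeau & Bengio, 2003; Wang & Lindsay, 2014). For larger kernels, Wang & Lindsay (2017) obtain second-order unbiasedness. We know of no earlier black-box estimator proved consistent beyond size $n/2$ when interactions of all orders contribute.

Several ingredients are borrowed. Extrapolation of resampling output, in the sample size, goes back to Bickel & Yahav (1988). Analytic continuation bounds are used for statistical recovery by Polyanskiy et al. (2017). The use of two independent resamples in S3.3 is due to Hoeffding (1952), and the covariance argument in S3.4 adapts Chatterjee (2008).

## S2. Additional Details for the Theoretical Results

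We use four published results.

**(R1) Two-constants theorem** (Ransford, 1995, Theorem 4.3.7). Let $f$ be analytic with $|f|\le1$ on the unit disc $\mathbb D$, and let $|f|\le y\le1$ on a closed segment $I\subset\mathbb D$. Then $|f(z)|\le y^{h(z)}$, where $h(z)$ is the harmonic measure of $I$ in $\mathbb D\setminus I$, a positive continuous function of $z$.

**(R2) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $G$ is a square-integrable function of independent variables and $G_{-i}$ does not depend on the $i$th, then $\operatorname{var}G\le\sum_iE(G-G_{-i})^2$.

**(R3) Hamming concentration** (McDiarmid, 1989). In a product of $n$ probability spaces, the points at Hamming distance at least $k$ from an event $\mathcal E$ have probability at most $e^{-k^2/(2n)}/\Pr(\mathcal E)$.

**(R4) Sample covariance** (Koltchinskii & Lounici, 2017, Theorem 9). Let $V_1,\dots,V_N$ be independent copies of a centred vector satisfying Assumption 2(b), with covariance $\Omega$ of operator norm one. For $u\ge1$ and $y=(\operatorname{tr}\Omega+u)/N$, with probability at least $1-e^{-u}$,

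$$\Big\|N^{-1}\sum_iV_iV_i^\top-\Omega\Big\|_{\rm op}\le C(y^{1/2}+y),$$

where $C$ depends only on $K$.

In S3.3–S3.6, $c$ and $C$ denote positive constants that may change from line to line.

## S3. Proofs

### S3.1. Proposition 1

Adding a multiple of $T$ to $Y$ preserves the score space and shifts both estimates by that multiple. We therefore take $\tau=0$.

We treat both fits together, with weights $w_i$ equal to one or to the bootstrap counts. The weights are independent of the data, and $\max_iw_i=O_p(\log n)$. Averages of polynomially bounded functions of $w_i$ converge in probability to expectations under $w=1$ or $w\sim\text{Poisson}(1)$. Put $h=w/(1+w)$ and $W=\operatorname{diag}(w_i)$. Let $\langle x,y\rangle=n^{-1}\sum_iw_ix_iy_i$, with norm $\|\cdot\|_w$.

*The scores.* With $\mathcal K_{ij}=X_i^\top X_j/p$, the weighted ridge fit $s$ of a vector $y$ solves

$$s=\alpha\mathbf 1+\mathcal KW(y-s),\qquad\langle\mathbf 1,y-s\rangle=0 .$$

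Let $s_0$ solve the same equations for $\mathcal K_0=I+\mathbf C\mathbf C^\top$, where $\mathbf C$ is the $n\times2$ matrix of latent states. Subtract the two systems, take the inner product with $s-s_0$, and use $\mathcal K\succeq0$. This gives

$$\|s-s_0\|_w\le\max_iw_i\,\|\mathcal K-\mathcal K_0\|_{\rm op}\|y\|_w .$$

Each entry of $\mathcal K-\mathcal K_0$ has mean square $O(1/p)$, so the operator norm is $O_p(1/n)$.

Solving for $s_0$ gives $s_0=hy+(1-h)f$. Here $f$ is the $h$-weighted regression of $y$ on $(1,C_1,C_2)$ with unit ridge penalty. Dropping this penalty changes $f$ by $O_p(1/n)$. Let $\Pi$ be the unpenalized projection and $U=(aC_1,\,bC_1+aC_2)^\top$. Then

$$S_l=U_l+he_l+(1-h)\Pi e_l\qquad(l=1,2),$$

up to errors that are $o_p(n^{-1/2})$ in norm, even after multiplication by $T$. The coefficients of $\Pi e_l$ are $O_p(n^{-1/2})$.

Reversing the sign of $(C,e)$ reverses $T$, $Y$ and $U_l+he_l$, but fixes $1$ and $T(U_l+he_l)$. Inner products between $(T,Y,S)$ and $(1,TS)$ are therefore $O_p(n^{-1/2})$. The limiting Gram matrix of the regressors is nonsingular because $a>0$ and $h<1$. Hence, up to $o_p(n^{-1/2})$, the estimate is the coefficient of $T$ in the regression of $Y$ on $(T,S_1,S_2)$.

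*Part (b).* Here $h=1/2$, so in the limit $S=U+e/2$ and $(T,Y)^\top-S=e/2$. The residual covariance of $(T,Y)$ after regression on $S$ is proportional to $I-\{I+4\operatorname{var}(U)\}^{-1}$. The ratio of its $(1,2)$ entry to its $(1,1)$ entry is $b/\{a(4a^2+1)\}$.

*Part (a).* When $b=0$, inner products between $(T,S_1)$ and $(Y,S_2)$ are also $O_p(n^{-1/2})$. The slopes of $T$ on $S_1$ and of $Y$ on $S_2$ both tend to

$$c=\{a^2+E(wh)\}/\{a^2+E(wh^2)\}.$$

The estimate thus equals $\langle T-cS_1,Y-cS_2\rangle/d+o_p(n^{-1/2})$, where $d=E\{w(1-ch)^2\}+(1-c)^2a^2$. Since $w(1-h)=h$, we have $\langle C_1,(1-h)\Pi e_2\rangle=n^{-1}\sum hC_1e_2$, and likewise with the indices exchanged. Expanding gives

$$\langle T-cS_1,Y-cS_2\rangle=\frac1n\sum w\big\{(1-ch)^2e_1e_2+(1-c)^2(a^2C_1C_2+aC_1e_2+aC_2e_1)\big\}+o_p(n^{-1/2}).$$

The Lindeberg theorem, applied given the weights, yields both normal limits. As $a\to\infty$, we have $c-1=O(a^{-2})$. The summand divided by $d$ then tends in $L^2$ to $\bar we_1e_2$, where

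$$\bar w=w(1+w)^{-2}/E\{w(1+w)^{-2}\}.$$

For the original fit $\bar w=1$. Therefore $V_a\to1$ and $V_a^*\to E(\bar w-1)^2$. ∎

### S3.2. Theorem 1

*Representation.* The Hoeffding decomposition writes $\theta(A)=\sum_{I\subseteq A}f_{|I|}(O_I)$ with orthogonal terms. Put $v_d=\binom mdEf_d^2$. Only the sets $I\subseteq A\cap B$ contribute to the covariance, so

$$\tfrac12E\{\theta(A)-\theta(B)\}^2=\sum_{d\ge1}v_d(1-\pi_d),\qquad\pi_d=\binom{m-k}d\Big/\binom md .$$

Draw $d$ elements of $A$ with replacement. They all avoid $A\setminus B$ with probability $(1-x)^d\ge\pi_d$. Splitting this event according to whether two draws coincide gives

$$(1-x)^d\le\pi_d+\binom d2\frac{(1-x)^{d-1}}m\le\pi_d+\frac1{mx^2}.$$

The last step uses $\binom d2x^2(1-x)^{d-2}\le1$.

*Continuation.* The function

$$f(z)=\frac{\gamma_v(1-z)-\gamma_{v'}(1-z)}{2(\|v\|_1+\|v'\|_1)}$$

is analytic and bounded by one on $\mathbb D$. With $r=1-\varepsilon$, it is bounded by $y$ on $[r,1-\varepsilon/2]$.

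The automorphism $z\mapsto(z-r)/(1-rz)$ sends this segment onto $[0,1/(3-\varepsilon)]\supseteq[0,1/3]$, and sends $0$ to $-r$. Let $\tilde f$ be $f$ in the new coordinate. By (R1) with $I=[0,1/3]$, we have $|\tilde f|\le y^c$ on $|z|=1/2$ for an absolute $c>0$. Hadamard's three-circles theorem now gives

$$|f(0)|=|\tilde f(-r)|\le y^{c\log(1/r)/\log2}\le y^{c\varepsilon}.\qquad∎$$

### S3.3. Theorem 2

Take $\mu=0$ and $\sigma=1$. For large $C$ the claim is trivial unless $\bar\nu$ is small and $1/\varepsilon\le\log(1/\bar\nu)$, so assume both. Fixed powers of $1/\varepsilon$ can then be absorbed into bounds of the form $O(\bar\nu^c)$, whose constants are absolute. Since $dx(1-x)^{d-1}\le1$, every $v\ge0$ satisfies

$$0\le\gamma_v'(x)\le\|v\|_1/x\qquad(0<x\le1). \tag{S1}$$

*Step 1: the Gaussian covariances.* Let $\bar\theta$ be $\theta$ clipped to $[-M,M]$, with $M=\bar\nu^{-1/4}$. For any four sets, the first two moments of $\{\bar\theta(A_l)\}$ differ from those of the clipped Gaussian vector by $O(M^2\nu)$. Clipping changes the Gaussian moments by $O(1/M)$. The Gaussian covariance matrix is therefore within $O(\bar\nu^{1/4})$ of that of $\{\bar\theta(A_l)\}$.

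Let $v$ be the sequence that Theorem 1(a) assigns to $\bar\theta$, so that $\|v\|_1=1+O(\bar\nu^{1/4})$. Write $\bar\gamma(A,B)=\frac12E\{\bar\theta(A)-\bar\theta(B)\}^2$.

*Step 2: two swaps are nearly independent.* Let $(A,B)$ and $(A',B')$ be independent uniform $k_j$-swaps. Given these sets, the covariance of $\bar\theta(A)-\bar\theta(B)$ and $\bar\theta(A')-\bar\theta(B')$ is

$$\bar\gamma(A,B')+\bar\gamma(B,A')-\bar\gamma(A,A')-\bar\gamma(B,B'). \tag{S2}$$

Each term involves two independent uniform sets. Their swap fraction $x$ has mean $x_0=1-m/n\ge2\varepsilon/3$ and variance at most $1/m$. Moreover,

$$|\bar\gamma-\gamma_v(x_0)|\le\|v\|_1\{6|x-x_0|/\varepsilon+4/(m\varepsilon^2)\}.$$

For $x\ge\varepsilon/2$, this follows from Theorem 1(a) and (S1). For $x<\varepsilon/2$, it holds because both quantities on the left lie in $[0,\|v\|_1]$. Thus (S2) has mean absolute value $O(\bar\nu^c)$.

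Gaussian vectors whose covariances differ by $y$ can be coupled within $O(y^{1/2})$ in $L^1$. Put $D=\theta(A)-\theta(B)$, $D'=\theta(A')-\theta(B')$ and $s^2=2\gamma_v(x_j)\le4$. It follows that $(D,D')$ is within bounded Lipschitz distance $b_1=O(\bar\nu^c)$ of two independent $N(0,s^2)$ variables. We may take $b_1\ge1/L$.

*Step 3: the medians.* Let $\chi:\mathbb R\to[0,1]$ be $1/t$-Lipschitz with $t\le1$, and let $N$ be standard normal. Apply Step 2 to $\chi(D)$ and to $\chi(D)\chi(D')$. The average of $\chi$ over the $L$ draws then has mean squared distance $O(b_1/t)$ from $E\chi(sN)$.

First choose $\chi(y)$ equal to one for $|y|\le qs+t$ and zero for $|y|\ge qs+2t$. Then $E\chi(sN)\ge1/2+ct$. If $qs>2t$, also choose $\chi(y)$ equal to one for $|y|\le qs-2t$ and zero for $|y|\ge qs-t$. Then $E\chi(sN)\le1/2-ct$. By Chebyshev's inequality, the median of $|D|$ is within $2t$ of $qs$, except with probability $O(b_1/t^3)$. Take $t=b_1^{1/4}$.

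Form $v'$ from $v$ by moving all mass above degree $L$ to degree $L$. This preserves the sum, and changes the curve on $[\varepsilon/2,\varepsilon]$ by at most $\|v\|_1(1-\varepsilon/2)^L=O(\bar\nu^c)$. Hence, for some $b_2=O(\bar\nu^c)$ and every $j$,

$$\Pr\{|\hat\gamma_j-\gamma_{v'}(x_j)|>b_2\}\le b_2 .$$

Call $j$ bad when this event occurs. With probability at least $1-b_2^{1/2}$, the fraction of bad indices is at most $b_2^{1/2}$. We work on this event.

*Step 4: the fit.* Put $\Delta_j=|\gamma_{\hat v}(x_j)-\gamma_{v'}(x_j)|$ and $R=\|\hat v\|_1+\|v\|_1$. Then $\Delta_j\le R$ and $R\ge1/2$. Comparing the objective at $\hat v$ and at $v'$ gives

$$0\ge\sum_{j\text{ good}}(\Delta_j-2b_2)-\sum_{j\text{ bad}}\Delta_j,\qquad\text{so}\qquad\frac1L\sum_j\Delta_j\le2b_2+2b_2^{1/2}R .$$

Rescale $[\varepsilon/2,\varepsilon]$ to $[0,1]$. By (S1), the function $u=(\gamma_{\hat v}-\gamma_{v'})/R$ becomes 1-Lipschitz, with $|u|\le1$. The $j$th grid point lies within $2/(m\varepsilon)$ of $j/L$. Therefore $\int_0^1|u|=O(\bar\nu^c)$, and

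$$\sup|u|\le2\Big(\int_0^1|u|\Big)^{1/2}=O(\bar\nu^c).$$

Theorem 1(b) gives $|\hat\sigma^2-\|v\|_1|\le C\bar\nu^{c\varepsilon}(\hat\sigma^2+\|v\|_1)$. If $C\bar\nu^{c\varepsilon}\le1/2$, rearranging proves the claim. Otherwise the claim is trivial after doubling $C$. ∎

### S3.4. Theorem 3

*Part (b).* The first bound follows from (R2) and Assumption 1(a). For the second we may assume $k=n-|A|\le n/4$. With $y_i=\delta_i([n])-\delta_i(A)$, (R2) gives

$$n\operatorname{var}\{\theta([n])-\theta(A)\}\le\frac{Ck}n+\frac1n\sum_{i\in A}Ey_i^2 .$$

Now use $y^2\le\min(1,|y|)^{1/2}(1+y^2)$, the Cauchy–Schwarz inequality and Assumption 1. The right side is at most $C(k/n)^{\omega/2}$.

*Part (a), Step 1: a covariance identity.* We may take $n$ large. For a unit vector $u\in\mathbb R^4$, put

$$F=\sqrt n\sum_lu_l\{\theta(A_l)-E\theta(A_l)\},\qquad\Delta_i=\sum_{l:\,i\in A_l}u_l\delta_i(A_l).$$

Then $F_{-i}=F-n^{-1/2}\Delta_i$ does not depend on $O_i$, and $E\Delta_i^4\le C$.

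Let $O'$ be an independent copy of the sample $O$, and let $\xi_i$ be independent Bernoulli$(\rho)$ variables. Define $O^\rho_i=O_i$ if $\xi_i=1$, and $O_i^\rho=O_i'$ otherwise. Put $s_i=(\xi_i-\rho)/\{\rho(1-\rho)\}$. Conditioning on $\xi_i$ shows that, for any $f_1$ and $f_2$,

$$E|s_if_1(O^\rho)f_2(O)|\le2\|f_1(O)\|_{L^2}\|f_2(O)\|_{L^2}. \tag{S3}$$

For square-integrable $G$, the function $E\{F(O^\rho)G(O)\}$ equals zero at $\rho=0$ and $E(FG)$ at $\rho=1$. Its derivative is $\sum_iE\{s_iF(O^\rho)G(O)\}$. The centred variable $s_i$ is independent of $(O^\rho_{-i},O)$, and also of $(O^\rho,O_{-i})$. We may therefore subtract $F_{-i}$ from $F$, and any $G_{-i}$ not depending on $O_i$ from $G$:

$$E(FG)=\int_0^1n^{-1/2}\sum_iE\{s_i\Delta_i(O^\rho)(G-G_{-i})(O)\}\,d\rho. \tag{S4}$$

Define $\Gamma_\rho=n^{-1}\sum_is_i\Delta_i(O^\rho)\Delta_i(O)$. Taking $G=F$ gives $V:=EF^2=\int_0^1E\Gamma_\rho\,d\rho$.

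Next take $G=e^{\mathrm iyF}$ and $G_{-i}=e^{\mathrm iyF_{-i}}$. These satisfy $|G-G_{-i}-\mathrm iyn^{-1/2}\Delta_iG|\le y^2\Delta_i^2/(2n)$. By (S3) and (S4), the characteristic function $\phi$ of $F$ obeys

$$|\phi'(y)+Vy\phi(y)|\le|y|\int_0^1E|\Gamma_\rho-E\Gamma_\rho|\,d\rho+Cy^2n^{-1/2}. \tag{S5}$$

*Step 2: concentration of $\Gamma_\rho$.* Set $k=\lceil n^{2/3}\rceil$, $t=n^{-\omega/6}$ and $M=t^{-1/4}$. By (S3), $E|\Gamma_\rho|\le C$. Restricting the integral to $\rho\in[1/M,1-1/M]$ therefore costs $C/M$, and on that range $|s_i|\le M$. Clip every $\delta_i(A_l)$ to $[-M,M]$, and call the resulting statistic $\bar\Gamma$. Then $E|\Gamma_\rho-\bar\Gamma|\le C/M$ by (S3), and $|\bar\Gamma|\le CM^3$.

Let $W$ be the sum of the maxima in Assumption 1(b), over the four sets and the two samples $O$ and $O^\rho$. Then $EW\le Ct^2$, so $\Pr(W>t)\le Ct$.

Both $\bar\Gamma$ and $W$ are functions of the independent triples $(O_i,O_i',\xi_i)$. Suppose two configurations $o,o'$ of these triples differ only on a set $J$ with $|J|\le k$. They give the same values of $\delta_i(A_l\setminus J)$. Comparing each configuration with these common values yields

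$$|\bar\Gamma(o)-\bar\Gamma(o')|\le CM^3\{W(o)+W(o')+k/n\}. \tag{S6}$$

Let $\Gamma_0$ be a median of $\bar\Gamma$. The events $\{W\le t,\ \bar\Gamma\le\Gamma_0\}$ and $\{W\le t,\ \bar\Gamma\ge\Gamma_0\}$ each have probability at least $1/3$. By (R3), a random configuration is within distance $k$ of both, except with probability $6\exp(-n^{1/3}/2)$.

Hence (S6) gives $|\bar\Gamma-\Gamma_0|\le CM^3t$ with probability at least $1-Ct$. It follows that $E|\bar\Gamma-\Gamma_0|\le CM^3t=C/M$. The integral in (S5) is thus at most $Cn^{-c}$.

*Step 3: conclusion.* Integrating (S5) gives $|\phi(y)-e^{-Vy^2/2}|\le Cn^{-c}(1+|y|)^3$, uniformly in $u$. Add independent $N(0,\kappa^2I_4)$ noise, with $\kappa\le1$, to our vector and to its Gaussian counterpart. By Fourier inversion, the two densities then differ by at most $Cn^{-c}\kappa^{-7}$.

Both vectors have bounded second moments. Splitting at a ball of radius $R$ bounds the original bounded Lipschitz distance by

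$$C(\kappa+R^{-2}+R^4\kappa^{-7}n^{-c}).$$

Take $\kappa=1/R=n^{-c/12}$. ∎

### S3.5. Theorem 4

Let $|A|=m$ and $\bar\Psi_m=E\Psi(A)$. Deleting one observation at a time gives $\|\bar\Psi_m-\bar\Psi_n\|\le C\varepsilon$. For large $n$, the procedure $\ell=\nabla g(\bar\Psi_m)^\top\Psi$ therefore satisfies Assumption 1 with a larger constant. Put $\sigma_m^2=\operatorname{var}\ell(A)$. Theorem 3(b) and the bound on the second derivatives give $\sqrt n|\sigma_m-\sigma_n|\le C\varepsilon^c$, so $\sigma_m/\sigma_n\to1$.

Theorem 3(b) also gives $E\|\Psi(A)-\bar\Psi_m\|^2\le C/n$. Outside an event of probability $C/n$, Taylor's theorem applies and

$$|\theta(A)-g(\bar\Psi_m)-\{\ell(A)-E\ell(A)\}|\le C\|\Psi(A)-\bar\Psi_m\|^2 .$$

By Theorem 3(a), $\theta$ is thus $Cn^{-c}$-normal at size $m$, with centre $g(\bar\Psi_m)$ and scale $\sigma_m$. The tuning condition gives $\bar\nu^{c\varepsilon}\to0$, so $\hat\sigma/\sigma_m\to1$ in probability by Theorem 2. The same expansion at size $n$ gives $\{\theta([n])-\mu_n\}/\sigma_n\rightsquigarrow N(0,1)$. ∎

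### S3.6. Theorem 5

Because the intercept is free, we may take $EX=0$. For $f(x)=\alpha+\beta^\top x$, define

$$\|f\|_A^2=\sum_{j\in A}f(X_j)^2+n\eta\|\beta\|^2,\qquad\|f\|_*^2=nEf(X)^2+n\eta\|\beta\|^2 .$$

*Step 1: comparison of norms.* Call $A$ *good* if $C_0^{-1}\|f\|_*^2\le\|f\|_A^2\le C_0\|f\|_*^2$ for all $f$. We claim that, for a suitable $C_0$, each $A$ with $|A|\ge n/5$ is good with probability at least $1-e^{-cn}$.

Apply (R4) to the vector $(1,(\Sigma+M\eta I)^{-1/2}X)$, multiplied by an independent random sign. Its covariance has norm one and trace at most $1+Kn/M$. Choose the constant $M$ large, and $u=cn$ with $c$ small. The deviation in (R4) is then at most $1/2$, which means

$$\Big||A|^{-1}\sum_{j\in A}f(X_j)^2-Ef(X)^2\Big|\le\tfrac12\{Ef(X)^2+M\eta\|\beta\|^2\}\quad\text{for all }f.$$

This proves the claim.

Let $\kappa_A=\sup_f\|f\|_*/\|f\|_A$. Writing $\alpha=f(\bar X_A)-\beta^\top\bar X_A$, where $\bar X_A$ is the mean over $A$, gives

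$$\kappa_A^2\le C+C(\|\bar X_A\|^2+\operatorname{tr}\Sigma)/\eta .$$

The right side is $O(n)$ in every $L^r$. Together with the claim, this shows that $\kappa_A$ has bounded moments of every order.

Now let $\hat f$ be the ridge fit on $A\setminus\{i\}$ of a vector $y$ that does not depend on $O_i$. The normal equations give $\|\hat f\|_{A\setminus\{i\}}\le\|y\|$. Condition on the other observations and use Assumption 2(b), then Hölder's inequality. This yields

$$\|\hat f(X_i)\|_{L^8}\le C\,\big\|\,n^{-1/2}\|y\|\,\big\|_{L^{10}}. \tag{S7}$$

*Step 2: bounded influence.* Let $H=H^A$ be the ridge hat matrix. Since $0\preceq H\preceq I$, we have $\sum_jH_{ij}^2\le1$. Let $S_j^{(i)}$ be the score at $X_j$ learned without unit $i$, and let $e_i=Z_i-S_i^{(i)}$. The usual leave-one-out identities are

$$S_j-S_j^{(i)}=H_{ji}e_i,\qquad e_i=(Z_i-S_i)/(1-H_{ii}).$$

Put $G_j=\nabla_s\psi(Z_j,S_j)$, $V_i=\sum_jH_{ij}G_j$ and $W_i=\sum_jH_{ij}^2Q(Z_j)$, so that $\|W_i\|\le K$. Because $\psi$ is quadratic in $s$, we have the exact formula

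$$\delta_i(A)=\psi(Z_i,Z_i-e_i)+V_i^\top e_i-e_i^\top W_ie_i. \tag{S8}$$

By (S7), $e_i$ and $S_i$ are bounded in $L^8$. To bound $V_i$, let $G_j^{(i)}=\nabla_s\psi(Z_j,S_j^{(i)})$, and let $\hat f$ be the ridge fit of $(G_j^{(i)})_{j\ne i}$. The leave-one-out identities give

$$V_i=H_{ii}G_i^{(i)}+(1-H_{ii})\hat f(X_i)+2W_ie_i .$$

The array $(G_j^{(i)})_{j\ne i}$ does not depend on $O_i$, and its squared norm is at most $C\sum_j(1+\|Z_j\|^2)$. So (S7) bounds $V_i$ in $L^8$. Assumption 1(a) now follows from (S8).

*Step 3: continuous influence.* It suffices to treat $k\le c_1n$ for a small constant $c_1$. By a union bound, outside an event of probability $e^{-cn}$, every set obtained from $A$ by deleting at most $k+1$ units is good. Work on this event. Let $B=A\setminus J$ with $|J|\le k$.

First, the leverages are bounded away from one, for $B$ and likewise for $A$:

$$1-H^B_{ii}=\inf_f\|f\|^2_{B\setminus\{i\}}/\|f\|_B^2\ge C_0^{-2}. \tag{S9}$$

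Second, take any vector $y$, with residual $r=y-H^Ay$. Let $f$ be the difference between its fits on $A$ and on $B$. The normal equations give

$$\|f\|_B^2=\sum_{j\in J}r_jf(X_j)\le\|r_J\|\,\|f\|_A\le C_0\|r_J\|\,\|f\|_B .$$

Hence

$$\|(H^Ay)_B-H^By_B\|\le C_0\|r_J\|. \tag{S10}$$

Third, the matrix $H^B-(H^A)_{BB}$ has rank at most $k$ and operator norm at most one. The same is true of $(H^A)_{BJ}$. Each therefore has squared Frobenius norm at most $k$. Since the rows of both hat matrices have norm at most one,

$$\sum_{i\in B}\big\{(H_{ii}^A-H_{ii}^B)^2+\|W_i(A)-W_i(B)\|^2\big\}\le Ck. \tag{S11}$$

Write $\zeta_i=(S_i,V_i,H_{ii},W_i)$. Put $N_i=1+\|Z_i\|+\|S_i(A)\|+\|V_i(A)\|$ and $\bar N=n^{-1}\sum_{i\in A}N_i^4$, so that $E\bar N\le C$ by Step 2. Apply (S10) to the columns of $Z$ and of $G(A)$, and note that $G_j$ is Lipschitz in $S_j$. With (S11), this gives

$$\frac1n\sum_{i\in B}\|\zeta_i(A)-\zeta_i(B)\|^2\le\frac Cn\sum_{j\in J}N_j^2\le C(k/n)^{1/2}\bar N^{1/2}.$$

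By (S8), (S9) and the mean value theorem,

$$\min\{1,|\delta_i(A)-\delta_i(B)|\}\le CN_i^2\|\zeta_i(A)-\zeta_i(B)\| .$$

The Cauchy–Schwarz inequality bounds the average in Assumption 1(b) by $C(k/n)^{1/4}\bar N^{3/4}$, simultaneously for all $J$. Taking expectations proves Assumption 1(b).

Finally, $\hat\tau$ is a rational function of the downstream moments, whose expectations are bounded. The eigenvalue condition bounds its derivatives in a fixed neighbourhood of those expectations. Theorem 4 applies. ∎

### S3.7. Corollary 1

Let $R=I-H$, and write $T$ and $Y$ for the sample vectors. Then $\tilde\tau=\Psi_1/\Psi_2$, where $\Psi_1=T^\top R^2Y/n$ and $\Psi_2=T^\top R^2T/n$ are of type (1).

Condition on the proxies and latent states, and use (S9). For $j=1,2$ and some $c>0$,

$$E\|R^jT\|^2\ge K^{-1}E\operatorname{tr}R^{2j}\ge K^{-1}E\sum_iR_{ii}^{2j}\ge cn .$$

Thus $c\le E\Psi_2\le K^2$. Conditioning also on the treatments gives

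$$\sigma_n^2=\frac{\operatorname{var}(\Psi_1-\mu_n\Psi_2)}{(E\Psi_2)^2}\ge\frac{E\|R^2T\|^2}{K^5n^2}\ge\frac c{K^5n}.$$

Theorems 4 and 5 therefore yield $(\tilde\tau-\mu_n)/\hat\sigma\rightsquigarrow N(0,1)$.

The same two conditionings give $E\{T^\top R^2(Y-\tau T)\}=E(m_T^\top R^2m_Y)$, where $m_W$ now denotes the vector with entries $m_W(C_i)$. The residual sum of squares is at most the minimized ridge objective, so $E\|Rm_W\|^2\le nr_W^2$. By the Cauchy–Schwarz inequality,

$$|\mu_n-\tau|\le r_Tr_Y/E\Psi_2=o(n^{-1/2})=o(\sigma_n).\qquad∎$$
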